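# A Sharp Overload Threshold for the Average Output Regions of Inverter Networks with Current Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The current of a grid-interfacing inverter has two limits: a thermal limit that can be exceeded briefly, and a larger hard limit that cannot. For a single inverter on an infinite bus, the feasible region of any two of active power, reactive power and squared voltage is described exactly by a linear matrix inequality (LMI). For a network of inverters, the same LMI is only a relaxation.

In this paper, we ask how much room between the two limits is needed to deliver every point of the LMI region as a time average. We use a balanced, linear, quasi-steady-state model in which only inverter currents are constrained. A ratio of $\sqrt2$ suffices on every radial network, and $\sqrt{2w}$ suffices on every network of width $w$, a parameter within one of treewidth. These constants are the best possible. For each fixed rational ratio strictly between $1$ and $\sqrt{2w}$, finding the closest achievable average output is NP-hard. Over all networks with $n$ inverters, the worst-case ratio is $(1+o(1))\sqrt{\ln n}$.

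## I. Introduction

Solar plants, wind farms and storage fleets place many inverters on one network. Each inverter's current changes the voltage seen by the others, so an operator needs to know which combinations of setpoints they can deliver together.

Streitmatter, Joswig-Jones and Zhang [1] answered this question for one inverter on an infinite bus. The feasible region of any two of active power, reactive power and squared voltage is convex and has an exact LMI description. Their later work [2] treats general filters, obtains rank-one solutions by regularization, and proves that a network of locally optimizing converters has a Nash equilibrium. They also observe in [1] that there are two current limits: a soft thermal one, and a hard one from inductor saturation that is typically a few times larger. Both papers then work with a single limit.

In networks, semidefinite relaxations are known to be exact under conditions on the topology, objective and constraints [3], [4]. Without such conditions, AC feasibility is NP-hard even on trees [5]. Treewidth bounds the rank of solutions of sparse relaxations [6], [7], but a solution of rank two is still not an operating point. Moreover, Kirchhoff's current law couples all the lines and inverters at a bus, so the LMI considered here lacks that sparsity even on a star.

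In this paper, we keep the two limits separate and ask what the gap between them provides. It lets the inverters cycle through operating points that overload each of them part of the time. For one inverter this gains nothing. For a network, it makes the whole LMI region achievable on average. We find the smallest ratio of the limits that does this for all networks of a given width, and we show that the tracking problem changes from NP-hard to polynomial at the same ratio. On a radial network, every point of the LMI region is the midpoint of two steady-state outputs, regardless of the impedances and the number of inverters.

Realizing a high-rank matrix by a time-varying signal is a known idea in transmit beamforming [8]. The difficulty here is the peak current. We control it by combining matrix spectral factorization with the gluing of Gram representations used in [6], [9]. We then construct networks in which the setpoints force a large peak.

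## II. Model and Problem Formulation

### A. Network Model

We write dq quantities as complex numbers in per unit. The network is a connected graph whose bus $b$ has voltage $U_b$. Bus $0$ is an infinite bus with $U_0=1$. Inverter $k\in\{1,\dots,n\}$ injects current $I_k$ at bus $b(k)$ through a filter $z_k$, so its terminal voltage is
$$V_k=U_{b(k)}+z_kI_k .$$
A bus may host any number of inverters. Lines and filters are RL branches, meaning that their impedances have positive real and imaginary parts. Shunt admittances with nonnegative real part are allowed. The reduced admittance matrix has positive definite real part, so all voltages are linear functions of $(U_0,\mathbf I)$.

A *schedule* is a finite list of steady states, each held for a positive fraction of a cycle. We write $\langle\cdot\rangle$ for the average over the cycle. This models cycles that are slow compared with the electrical dynamics and fast compared with the thermal dynamics. Given ratings $r_k>0$ and an *overload ratio* $c\ge1$, a schedule is *admissible* if, for all $k$,
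$$\langle|I_k|^2\rangle\le r_k^2\qquad\text{and}\qquad |I_k|\le c\,r_k\ \text{ in every state}.\tag{1}$$
These are the thermal and hard limits. As in [1], voltages are not constrained.

### B. Inverter Output

Let $S_k=P_k+jQ_k=V_kI_k^*$. The output of the network is
$$\mathbf y=(P_k,Q_k,|V_k|^2)_{k=1}^n .$$
Each entry is a Hermitian form $y_i=\boldsymbol\xi^*\mathbf H_i\boldsymbol\xi$ in $\boldsymbol\xi=(1,I_1,\dots,I_n)$.

### C. Feasible Operating Regions

Let $\mathcal A_c$ be the set of averages $\langle\mathbf y\rangle$ of admissible schedules. It is convex and grows with $c$, and $\mathcal A_1$ is the convex hull of the steady-state region. The network version of the LMI region of [1] is
$$\mathcal L=\{(\operatorname{Tr}\mathbf H_i\mathbf W)_i \mid \mathbf W\succeq0,\ W_{00}=1,\ W_{kk}\le r_k^2\}.\tag{2}$$
Taking $\mathbf W=\langle\boldsymbol\xi\boldsymbol\xi^*\rangle$ shows that $\mathcal A_c\subseteq\mathcal L$. We ask when equality holds. For $n=1$ it holds at $c=1$, because two currents of magnitude $\sqrt{W_{11}}$ can be chosen with mean $W_{10}$.

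We also consider the *tracking problem*. Given rational network data, a rational setpoint $\mathbf y^\circ$ and a tolerance, all written in binary, compute
$$\inf_{\mathbf y\in\mathcal A_c}\|\mathbf y-\mathbf y^\circ\|_\infty\tag{3}$$
to within the tolerance.

For a tree $T$, the graph $T\square K_w$ has a *layer* of $w$ mutually adjacent vertices for each node of $T$. Adjacent layers are joined by a *bundle* of $w$ edges between corresponding vertices. The *width* of a network is the least $w$ for which its graph is a minor of some $T\square K_w$. This is Colin de Verdière's *largeur d'arborescence*, and it equals the treewidth or the treewidth plus one (see [9, Sec. 2.1]).

Radial networks have width $1$ and rings have width $2$. Joining two graphs of width at most $w$ at one vertex gives a graph of width at most $w$: connect the two trees by an edge, contract one edge of the new bundle, and delete the others.

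## III. Geometry of the Average Output Region

Our main result is the following.

**Theorem 1.** *Fix an integer $w\ge1$.*

*(a) In every network of width at most $w$, each point of $\mathcal L$ is the average output of $2w$ steady states that are held for equal times and together meet the thermal limits. In particular, $\mathcal A_c=\mathcal L$ for $c\ge\sqrt{2w}$.*

*(b) For every $1\le c<\sqrt{2w}$, some planar, shunt-free network of width at most $w$ has $\mathcal A_c\ne\mathcal L$.*

*(c) For fixed rational $c>1$, the tracking problem on networks of width at most $w$ is solvable in polynomial time if $c\ge\sqrt{2w}$, and is NP-hard otherwise.*

*For $w=1$, parts (b) and (c) also hold when the only outputs are the $P_k$ and $Q_k$.*

Thus $c=\sqrt2$ suffices for radial networks, and $c=2$ suffices when no line lies on two loops. Part (a) also gives an inner approximation without any overload: the LMI region with ratings $r_k/\sqrt{2w}$ lies in the convex hull of the steady-state region.

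Parts (b) and (c) are worst-case statements. Their networks can have very unequal ratings and voltages far from nominal, and the hardness is of the weak, number-partitioning kind.

For networks of large width, the number of inverters gives another bound.

**Theorem 2.** *Let $c_n$ be the infimum of the ratios $c$ for which $\mathcal A_c=\mathcal L$ in every network with at most $n$ inverters. Then*
$$\ln n-O(\ln\ln n)\le c_n^2\le\ln n+5 .$$
*The lower bound holds even for planar networks.*

The upper bound is an application of the Gaussian rounding method of [10], [11], where logarithmic gaps are studied for general quadratic programs. The lower bound shows that planar RL networks attain its leading constant.

### A. Proof of Theorem 1(a)

A *vector state of dimension $d$* assigns a row vector in $\mathbb C^d$ to every voltage and current, so that the linear circuit equations hold and $\|U_0\|=1$. Its outputs are $S_k=V_kI_k^*$ and $\|V_k\|^2$. Factoring $\mathbf W$ as a Gram matrix shows that $\mathcal L$ is the set of outputs of vector states with $\|I_k\|\le r_k$.

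**Lemma 1.** *In a network of width at most $w$, every vector state can be replaced by one of dimension $2w$ with the same outputs and the same norms $\|I_k\|$.*

To apply the lemma, let $d=2w$ and rotate all vectors by one unitary matrix so that $U_0=(1,\dots,1)/\sqrt d$. For each $i$, the $i$-th coordinates multiplied by $\sqrt d$ form an ordinary steady state with $U_0=1$. Holding these $d$ states for equal times reproduces the outputs. It also gives $\langle|I_k|^2\rangle=\|I_k\|^2$ and $|I_k|\le\sqrt d\,r_k$, which proves part (a).

The proof of Lemma 1 uses a matrix version of the fact that a closed polygon can be redrawn in the plane with the same side lengths.

**Lemma 2.** *If matrices $\mathbf A_1,\dots,\mathbf A_m$ with $w$ rows sum to zero, then there are $w\times w$ matrices $\mathbf B_1,\dots,\mathbf B_m$ that sum to zero and satisfy $\mathbf B_i\mathbf B_i^*=\mathbf A_i\mathbf A_i^*$.*

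*Proof.* For $m\le2$, take a matrix square root. For $m=3$, we use the matrix Fejér–Riesz theorem on the line [12]: a $w\times w$ matrix polynomial that is positive semidefinite for all real $s$ equals $\mathbf B(s)\mathbf B(s)^*$ there, for some $w\times w$ matrix polynomial $\mathbf B$.

Apply it to $(\mathbf A_1+s\mathbf A_2)(\mathbf A_1+s\mathbf A_2)^*$. The trace has degree at most two, so $\mathbf B(s)=\mathbf B_1+s\mathbf B_2$. Comparing the values at $s=0$ and $s=1$ and the coefficients of $s^2$ gives the claim with $\mathbf B_3=-\mathbf B_1-\mathbf B_2$.

For $m>3$, apply induction to $(\mathbf A_1+\mathbf A_2,\mathbf A_3,\dots,\mathbf A_m)$ and the case $m=3$ to $(\mathbf A_1,\mathbf A_2,-\mathbf A_1-\mathbf A_2)$. The two representatives of $\mathbf A_1+\mathbf A_2$ have the same Gram matrix. After multiplying one family on the right by a unitary matrix, they coincide. ∎

*Proof of Lemma 1.* We first redraw the circuit on $T\square K_w$. By the definition of a minor, each bus becomes a tree of zero-impedance wires, and each line becomes one edge. All other edges are open and carry zero current. Unused vertices have zero voltage. Each inverter, each shunt and the grid source is attached to one vertex of its bus. Vector states of the two circuits correspond, because Kirchhoff's law determines the wire currents.

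Let the rows of $\mathbf U_t$ be the $w$ voltages of layer $t$. An *attachment* $\alpha$ of the layer is an inverter, a shunt, the source, an edge inside the layer, or an incident bundle. Let the rows of $\mathbf J_\alpha$ be the currents that it injects into the $w$ vertices. Kirchhoff's law is $\sum_\alpha\mathbf J_\alpha=0$.

*Layers.* Let $\boldsymbol\Pi$ be the orthogonal projection onto the row space of $\mathbf U_t$. Write $\boldsymbol\Pi=\mathbf C\mathbf C^*$, where $\mathbf C$ has $w$ columns. Apply Lemma 2 to the matrices $\mathbf J_\alpha(1-\boldsymbol\Pi)$ to obtain $\mathbf B_\alpha$, and set
$$\mathbf U_t'=[\,\mathbf U_t\mathbf C\ \ \ 0\,],\qquad \mathbf J_\alpha'=[\,\mathbf J_\alpha\mathbf C\ \ \ \mathbf B_\alpha\,].$$
These matrices have $2w$ columns and satisfy Kirchhoff's law. For each $\alpha$, the rows of $(\mathbf U_t',\mathbf J'_\alpha)$ have the same Gram matrix as those of $(\mathbf U_t,\mathbf J_\alpha)$.

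*Bundles.* The two end voltages and the current of a line, a wire or an open edge span at most two dimensions. All the vectors of a bundle can therefore be copied isometrically into $\mathbb C^{2w}$.

*Gluing.* The layers and bundles form a tree. Neighboring pieces share a list of vectors, and their two copies of it have the same Gram matrix. Moving outward from a root, rotate each piece so that its copy agrees with its parent's.

Every circuit equation other than Kirchhoff's current law is a linear relation within one bundle or one list $(\mathbf U_t,\mathbf J_\alpha)$. Such relations are determined by the Gram matrix, so they still hold. The norm of $U_0$ and the Gram matrix of each pair $(U_{b(k)},I_k)$ are also unchanged, and hence so are the outputs. ∎

### B. Proof of Theorem 1(b) and (c)

If $c\ge\sqrt{2w}$, part (a) turns (3) into the minimization of a rational, piecewise linear, convex function over the matrices in (2). This set is bounded and contains a ball in its affine hull around $\operatorname{diag}(1,r_1^2/2,\dots,r_n^2/2)$. Both radii have polynomial bit size, so the ellipsoid method solves the problem in polynomial time [13].

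Now fix a rational $c$ with $1<c<\sqrt{2w}$. This also covers part (b), since $\mathcal A_c$ grows with $c$. By decreasing $w$, we may assume $w=\lfloor c^2/2\rfloor+1$. Set $d=2w$ and $\rho=c^2/d$. Then
$$\tfrac12\le\rho<1\qquad\text{and}\qquad\rho>1/d .$$

The idea is to use hard limits to confine a vector $\mathbf x\in\mathbb C^d$ to the coordinate axes $\mathbb C\mathbf e_i$. Let $h(\mathbf x)$ be its distance to the nearest axis.

**Lemma 3.** *There are $\kappa>0$ and a finite set $\mathcal F$ of unit vectors in $\mathbb C^d$, with algebraic entries, such that*

1. *$|f_i|^2\le\rho$ for all $\mathbf f\in\mathcal F$ and all $i$;*
2. *the matrices $\mathbf f\mathbf f^*$ span the Hermitian matrices;*
3. *$\max_{\mathbf f\in\mathcal F}|\mathbf f^*\mathbf x|\ge\sqrt\rho\,(\|\mathbf x\|+\kappa h(\mathbf x))$ for all $\mathbf x$.*

*Proof.* Let $\mathcal F_0$ be the set of all unit vectors with property 1. It has interior in the sphere because $\rho>1/d$. No nonzero Hermitian form vanishes on it, so a finite subset has property 2.

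For property 3, take $\|\mathbf x\|=1$. Include the vectors $\sqrt\rho\,\mathbf e_i+j^m\sqrt{1-\rho}\,\mathbf e_l$ for $l\ne i$ and $m=0,\dots,3$. They lie in $\mathcal F_0$ because $\rho\ge1/2$. If axis $i$ is nearest, change the phase of $\mathbf x$ so that $x_i=\sqrt{1-h^2}$. One of these vectors then gives
$$\operatorname{Re}\mathbf f^*\mathbf x\ge\sqrt\rho\,(1-h^2)+h\sqrt{(1-\rho)/(2d)} .$$
This proves property 3 for $h$ below some $h_0>0$.

If $h(\mathbf x)\ge h_0$, we claim that some $\mathbf f\in\mathcal F_0$ has $|\mathbf f^*\mathbf x|>\sqrt\rho$. If $\mathbf x\in\mathcal F_0$, take $\mathbf f=\mathbf x$. Otherwise, up to phase, $\mathbf x=\cos\theta\,\mathbf e_i+\sin\theta\,\mathbf v$ for a unit vector $\mathbf v\perp\mathbf e_i$, with $0<\theta<\theta_0=\arccos\sqrt\rho$. Then $\mathbf f=\cos\theta_0\,\mathbf e_i+\sin\theta_0\,\mathbf v$ gives $\mathbf f^*\mathbf x=\cos(\theta_0-\theta)>\sqrt\rho$.

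By compactness, finitely many such vectors give a uniform margin. The spanning and margin conditions are open, and algebraic points are dense in $\mathcal F_0$. ∎

We next build these vectors into a circuit. A *cell* is a connected, planar, shunt-free network of width at most $w$, with a *port* in place of the infinite bus. It delivers the current $J=\sum_kI_k$ at the port voltage $U$. It comes with two linear functions of its state $(U,\mathbf I)$ that together determine the state: a coordinate $\mathbf x\in\mathbb C^d$ and a *residual* $\boldsymbol\eta$. States with $\boldsymbol\eta=0$ are *nominal*. The impedances are rational and the other data are algebraic. We require the following.

- **(C1)** Every $\mathbf x$ is attained by a nominal state. For some constant $\sigma>0$, all states have $U=\sum_ix_i$ and $J=\sigma\sum_i(-1)^ix_i$.
- **(C2)** For each $\mathbf f\in\mathcal F$, some inverter, called a *probe*, carries $I_k=b_k\mathbf f^*\mathbf x$ in nominal states and has rating $r_k=|b_k|/\sqrt d>0$.
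- **(C3)** The *reference schedule*, which holds the nominal states $\mathbf x=\mathbf e_1,\dots,\mathbf e_d$ for equal times, satisfies (1).

The probes satisfy (C3) automatically, by property 1.

Take an instance of the NP-complete problem PARTITION [14]: given positive integers $a_1,\dots,a_N$ with sum $A$, decide whether $\sum_\nu a_\nu s_\nu=0$ for some signs $s_\nu=\pm1$. Make $N$ copies of a cell. In copy $\nu$, divide the impedances by $a_\nu$ and multiply the ratings by $a_\nu$. We measure its currents and powers in units of $a_\nu$, so that all copies obey the same equations.

Merge the ports into one bus, and connect it to the infinite bus through $z/A$, where
$$z=(1+7j)/30,\qquad |z|^2=1/18 .$$
The resulting network is planar, has width at most $w$, and satisfies
$$U=1+z\hat J,\qquad \hat J=\sum_\nu\pi_\nu J_\nu,\qquad\pi_\nu=a_\nu/A .\tag{4}$$
Let $\mathbf y^\circ$ assign to each copy the average outputs of its reference schedule. Let $0<\delta\le1/A$ be rational. Below, the constants in $O(\cdot)$ do not depend on the instance or on $\delta$.

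**Lemma 4.** *There is a cell, fixed except that some ratings may equal $\delta$, with the following property. If a schedule meets the thermal limits and $\|\langle\mathbf y\rangle-\mathbf y^\circ\|_\infty\le\delta$, then in every copy and for every probe $k$,*
$$\langle\|\boldsymbol\eta\|^2\rangle=O(A\delta),\qquad\langle|I_k|^2\rangle=r_k^2+O(A\delta).\tag{5}$$
*If $w=1$, there is such a cell for which only the $P$ and $Q$ entries need to be within $\delta$.*

We finish the theorem first and construct the cells in the next subsection.

*Suppose a partition exists.* In step $i=1,\dots,d$, put copy $\nu$ in the nominal state $\mathbf e_i$ if $s_\nu=1$, and in $\mathbf e_{i+1}$ otherwise, with indices taken modulo $d$. Since $d$ is even, $U=1$ and $J_\nu=\sigma(-1)^is_\nu$. Hence $\hat J=0$ and (4) holds. Each copy runs through its reference schedule, so $\mathbf y^\circ\in\mathcal A_c$.

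*Suppose an admissible schedule comes within $\delta$ of $\mathbf y^\circ$.* Let $\varepsilon=\sqrt{A\delta}$. Each probe carries $b_k\mathbf f^*\mathbf x+O(\|\boldsymbol\eta\|)$, so (5) gives $\langle|\mathbf f^*\mathbf x|^2\rangle=1/d+O(\varepsilon)$. By property 2, $\langle\mathbf x\mathbf x^*\rangle$ is within $O(\varepsilon)$ of $1/d$ times the identity. With (C1), this gives
$$\langle\|\mathbf x\|^2\rangle=1+O(\varepsilon),\qquad\langle|U|^2\rangle=1+O(\varepsilon),\qquad\langle J_\nu U^*\rangle=O(\varepsilon).$$
Averaging $|U-z\hat J|^2=1$ now yields $\langle|\hat J|^2\rangle=O(\varepsilon)$.

The hard limits of the probes give $|\mathbf f^*\mathbf x|\le\sqrt\rho+O(\|\boldsymbol\eta\|)$ in every state. By property 3,
$$\|\mathbf x\|+\kappa h(\mathbf x)\le1+O(\|\boldsymbol\eta\|).$$
Squaring and averaging shows that $\langle h(\mathbf x)^2\rangle=O(\varepsilon)$.

In each state, let $s_\nu=(-1)^i$, where $i$ is an axis nearest to the coordinate $\mathbf x_\nu$ of copy $\nu$. Then $|J_\nu-\sigma s_\nu U|=O(h(\mathbf x_\nu))$ by (C1). By (4),
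$$\sigma\sum_\nu\pi_\nu s_\nu=\hat J-\sum_\nu\pi_\nu(J_\nu-\sigma s_\nu U)-\sigma z\hat J\sum_\nu\pi_\nu s_\nu .$$
The right side has root mean square $O(\sqrt\varepsilon)$. If there is no partition, the left side has magnitude at least $\sigma/A$ in every state. This is a contradiction when $\delta=\kappa_0A^{-5}$ for a small enough rational constant $\kappa_0$.

With this $\delta$, the value of (3) is zero if a partition exists and is at least $\delta$ otherwise. It remains to make the ratings and the setpoint rational. Suppose the ratings change by a relative amount at most $\theta$. Rescaling each current accordingly is a bijection of admissible schedules, and it moves the outputs by at most $\theta$ times a polynomial in $A$. Rounding the algebraic data to $O(\log A)$ bits therefore changes (3) by less than $\delta/4$. This proves part (c).

For part (b), take $(a_1,a_2,a_3)=(1,1,1)$. There is no partition, so $\mathbf y^\circ\notin\mathcal A_c$. View the reference schedule as a vector state of the cell, with $U=(1,\dots,1)/\sqrt d$ and $J\perp U$. In copy $\nu$, apply the unitary map that fixes $U$ and multiplies its orthogonal complement by $e^{2\pi j\nu/3}$. The outputs and current norms are unchanged, and the three port currents sum to zero. This is a vector state of the whole network, so $\mathbf y^\circ\in\mathcal L$. ∎

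### C. Proof of Lemma 4

**A grid cell for any $w$.** Arrange the buses in $w$ rows and in columns $0,\dots,m$. Neighbors in each row are joined by lines. Each inner column may also contain one *rung*, which is a line between rows $i$ and $i+1$. All lines and filters have impedance $z$.

The first bus of column $0$ is the port, and every other bus of columns $0$ and $m$ has one inverter. Each inner bus $b$ has two:

- a *main* inverter, with residual $\eta_k=I_k-Y_bU_b$ for a number $Y_b\in\mathbb C$ chosen below;
- a *meter*, with rating $\delta$ and residual $\eta_k=I_k$.

Let $\mathbf v_l$ be the voltages of column $l$. By Kirchhoff's law, $(\mathbf v_1,\mathbf v_0)$ and the residuals can be chosen freely and determine the state. The port variables $U$ and $J$ are independent linear functions of $(\mathbf v_1,\mathbf v_0)\in\mathbb C^d$. We can therefore choose coordinates $\mathbf x$ on this space that satisfy (C1) with $\sigma=1$.

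In nominal states,
$$\begin{bmatrix}\mathbf v_{l+1}\\ \mathbf v_l\end{bmatrix}=\mathbf T(\mathbf M_l)\begin{bmatrix}\mathbf v_l\\ \mathbf v_{l-1}\end{bmatrix},\qquad \mathbf T(\mathbf M)=\begin{bmatrix}\mathbf M&-1\\1&0\end{bmatrix}.$$
Here $\mathbf M_l=2+\boldsymbol\Lambda_l-z\operatorname{diag}(Y_b)$, where $\boldsymbol\Lambda_l$ is the Laplacian of the rung, or zero if there is none. We may thus choose the diagonal of $\mathbf M_l$ freely. Note that
$$\mathbf T(0)^4=1,\qquad \mathbf T(\mathbf M)\mathbf T(0)^3=\begin{bmatrix}1&\mathbf M\\0&1\end{bmatrix}.$$

Diagonal matrices $\mathbf M$, together with conjugation by $\mathbf T(0)$, give independent upper and lower shears in each row. A bounded number of columns therefore realizes any element of $SL_2(\mathbb C)^w$. A rung gives the shear $\mathbf R_i$ with $\mathbf M=-\mathbf e_i\mathbf e_{i+1}^T-\mathbf e_{i+1}\mathbf e_i^T$. Conjugating it by a sign change in row $i$ gives $\mathbf R_i^{-1}$.

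Let these matrices act from the right on a nonzero row vector $\boldsymbol\varphi=(\mathbf p,\mathbf q)$, viewed as $w$ pairs $(p_i,q_i)$. The group $SL_2(\mathbb C)$ moves any nonzero pair to any other. The matrix $\mathbf R_i$ subtracts $p_{i+1}$ from $q_i$ and $p_i$ from $q_{i+1}$. A nonzero pair $i+1$ is eliminated in two steps.

1. If pair $i$ is zero, move pair $i+1$ to $(1,0)$ and apply $\mathbf R_i$. Both pairs are now nonzero.
2. Move pairs $i$ and $i+1$ to $(1,0)$ and $(0,1)$, and apply $\mathbf R_i$.

Working from the last pair to the first, we obtain $\mathbf K$ with $\boldsymbol\varphi\mathbf K=(1,0,\dots,0)$. Both $\mathbf K$ and $\mathbf K^{-1}$ are realized by $O(w)$ columns.

For each $\mathbf f\in\mathcal F$, let $\boldsymbol\varphi$ represent $\mathbf f^*\mathbf x$ as a function of $(\mathbf v_1,\mathbf v_0)$. Append the columns for $\mathbf K^{-1}$, then four columns with $\mathbf M=0$, then the columns for $\mathbf K$. The total transfer matrix returns to the identity. In the first of the four middle columns, the first bus has nominal voltage $\mathbf f^*\mathbf x$ and $Y_b=2/z$. Its main inverter is the probe in (C2).

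Append the columns for $\mathbf R_i\mathbf R_i^{-1}$ for every $i$, so that the cell is connected. Give all inverters other than probes and meters ratings above their reference peaks. Then (C3) holds, and the cell has $O(w^2|\mathcal F|)$ inverters.

To prove (5), note that any inverter $k$ at bus $b$ satisfies
$$|U_b|^2=|V_k|^2-2\operatorname{Re}(z_k^*S_k)+|z_k|^2|I_k|^2 .\tag{6}$$
Applied to the meter, this shows that $\langle|U_b|^2\rangle$ is within $O(\delta)$ of its reference value. Applied next to the main inverter, it shows the same for $\langle|I_k|^2\rangle$. For that inverter,
$$|\eta_k|^2=|(1+zY_b)I_k-Y_bV_k|^2$$
is a fixed linear combination of $|I_k|^2$ and its outputs, and it vanishes in the reference schedule. Its average is therefore $O(\delta)$. The residual of a meter has mean square at most $\delta^2$. This proves (5), without using how the port is connected.

**A star cell for $w=1$ and outputs $P,Q$.** Connect the port through $z$ to one bus with voltage $U'=U+zJ$, and place all the inverters there. Suppose that nonzero real weights $p_k$ and complex numbers $\beta_k$ satisfy
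$$\sum_kp_k=-1,\qquad\sum_kp_k\beta_k=0,\qquad\sum_kp_k|\beta_k|^2=6,\tag{7}$$
with $p_k>0$ for $k\ge2$. Define $\mathbf x$ from $(U,J)$ by (C1), and set
$$\eta_k=I_k-p_k(\beta_kU'-J).$$
By (7), the currents $p_k(\beta_kU'-J)$ sum to $J$. So every $\mathbf x$ has a nominal state, and $\sum_k\eta_k=0$ in all states.

Start with four inverters:
$$(\beta_1,\dots,\beta_4)=(1,\ 4,\ 1+j\sqrt3,\ 1-j\sqrt3),\qquad(p_1,\dots,p_4)=(-2,\tfrac13,\tfrac13,\tfrac13).$$
They satisfy (7). Their reference currents are $p_k(\beta_k\pm\sigma(\beta_kz-1))$. For small $\sigma$, the ratio of peak to root mean square is below $c$, whatever the weights are.

For each $\mathbf f\in\mathcal F$, write $\mathbf f^*\mathbf x$ as a combination of $U'$ and $J$. The coefficient of $J$ vanishes for at most one $\sigma$. Fix a small rational $\sigma$ that avoids these values. Then $\mathbf f^*\mathbf x$ is a nonzero multiple of $\beta U'-J$ for some $\beta$. Add a probe with this $\beta$ and a small positive rational weight.

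The points $\beta_1,\dots,\beta_4$ lie on no common circle or line, so the four vectors $(1,\operatorname{Re}\beta_k,\operatorname{Im}\beta_k,|\beta_k|^2)$ are independent. Small changes in $p_1,\dots,p_4$ therefore restore (7). Set every rating equal to the root mean square of the reference current. Then (C1)–(C3) hold.

Let $D=\sum_k|\eta_k|^2/p_k$ and $q=\sum_{k\ge2}p_k$, so that $p_1=-1-q$. Since the residuals sum to zero, the Cauchy–Schwarz inequality gives $|\eta_1|^2\le q\sum_{k\ge2}|\eta_k|^2/p_k$. Hence
$$D\ge\frac1{1+q}\sum_{k\ge2}\frac{|\eta_k|^2}{p_k},$$
and $\|\boldsymbol\eta\|^2=O(D)$. Expanding with (7) gives
$$D=\sum_k\frac{|I_k|^2}{p_k}-2\operatorname{Re}\sum_k\beta_kU'I_k^*+6|U'|^2+|J|^2 .$$
Because $|z|^2=1/18$,
$$6|U'|^2+|J|^2=6\big(|U|^2-2\operatorname{Re}(zJU^*)\big)+24\operatorname{Re}(z^*U'J^*).$$
Set $\gamma_k=\beta_k-12z^*$ and $\lambda_k=1/p_k+2\operatorname{Re}(\gamma_kz_k)$. Using $U'I_k^*=S_k-z_k|I_k|^2$, we obtain
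$$D=\sum_k\big(\lambda_k|I_k|^2-2\operatorname{Re}(\gamma_kS_k)\big)+6\big(|U|^2-2\operatorname{Re}(zJU^*)\big).\tag{8}$$

We choose the filters so that every $\lambda_k$ is positive. For $k\ge2$, any small enough $z_k$ works. For $k=1$, we have $\gamma_1=0.6+2.8j$ and $1/p_1$ is close to $-1/2$, so $z_1=1+0.01j$ works.

Sum (8) over the copies with weights $\pi_\nu$. By (4), the last terms add up to $6-|\hat J|^2/3$. In the reference schedule of a cell, $D=0$ and the last term averages to $6$. Averaging and subtracting the reference identity gives
$$\sum_\nu\pi_\nu\Big[\langle D_\nu\rangle+\sum_k\lambda_k\big(r_k^2-\langle|I_{\nu k}|^2\rangle\big)\Big]+\tfrac13\langle|\hat J|^2\rangle=-2\sum_{\nu,k}\pi_\nu\operatorname{Re}\big(\gamma_k(\langle S_{\nu k}\rangle-S_k^\circ)\big).$$
The right side is $O(\delta)$ and involves only $P$ and $Q$. Every term on the left is nonnegative, and $\pi_\nu\ge1/A$. This proves (5). ∎

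### D. Proof of Theorem 2

*Upper bound.* Given $\mathbf W$ in (2), let $m_k=W_{k0}$. Let $\boldsymbol\Sigma\succeq0$ be the Schur complement of $W_{00}$, and set $t=\ln(37n)$. We claim that $\boldsymbol\Sigma$ is a convex combination of matrices $\boldsymbol\zeta\boldsymbol\zeta^*$ with $|\zeta_k|^2\le t\Sigma_{kk}$ for all $k$. If not, compactness gives a Hermitian $\mathbf H$ such that
$$X=\boldsymbol\zeta^*\mathbf H\boldsymbol\zeta-\operatorname{Tr}\mathbf H\boldsymbol\Sigma$$
is negative for all such $\boldsymbol\zeta$.

Let $\boldsymbol\zeta$ be circular complex Gaussian with covariance $\boldsymbol\Sigma$. Then $X$ is a real combination of independent centered exponential variables, so $\mathbb EX^4\le9(\mathbb EX^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$\tfrac19\mathbb EX^2\le(\mathbb E|X|)^2=4(\mathbb EX_+)^2\le4\,\mathbb EX^2\,\Pr(X\ge0).$$
Thus $\Pr(X\ge0)\ge1/36$, which also holds if $X\equiv0$. The bounds on $\boldsymbol\zeta$ fail with probability at most $ne^{-t}=1/37$. This is a contradiction, and the claim follows.

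Use the states $\mathbf I=\mathbf m\pm\boldsymbol\zeta$, splitting each weight equally between the two signs. They have moment matrix $\mathbf W$, and
$$|I_k|^2\le\big(|m_k|+\sqrt{t\Sigma_{kk}}\big)^2\le(1+t)W_{kk}\le(\ln n+5)\,r_k^2 .$$

*Lower bound.* For large $t$, let $d=2\lceil t^2\rceil$. For a fixed unit vector $\mathbf x\in\mathbb C^d$ and a uniformly random unit vector $\mathbf f$,
$$\Pr(|\mathbf f^*\mathbf x|^2\ge t/d)=(1-t/d)^{d-1}\ge e^{-t-1}.$$
The unit sphere has a $1/d$-net with at most $(3d)^{2d}$ points. By a union bound, some set $\mathcal F$ of $O(e^td\ln d)$ unit vectors satisfies
$$\max_{\mathbf f\in\mathcal F}|\mathbf f^*\mathbf x|\ge\big(\sqrt{t/d}-1/d\big)\|\mathbf x\|\quad\text{for all }\mathbf x .$$

Add the standard basis to $\mathcal F$, build the grid cell, and make its port the infinite bus. The reference schedule may now violate the hard limits, but it meets the thermal limits, so its average $\mathbf y^\circ$ is in $\mathcal L$. The proof of (5) still applies, with $A=1$.

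If $\mathbf y^\circ\in\mathcal A_c$, the basis probes give $\langle\|\mathbf x\|^2\rangle=1+O(\sqrt\delta)$. The hard limits give
$$\big(\sqrt{t/d}-1/d\big)\|\mathbf x\|\le c/\sqrt d+O(\|\boldsymbol\eta\|).$$
Take root mean squares and let the meter rating $\delta$ tend to zero, with $t$ fixed. Any $c$ that works for all these networks satisfies $c^2\ge t-2$. They have $O(d^2|\mathcal F|)=O(t^7e^t)$ inverters, so we may take $t=\ln n-7\ln\ln n-O(1)$. ∎

### E. Inverter Control

A schedule jumps between steady states, which inductor currents cannot do. Lemma 1 also gives a smooth command. Rotate the vector state so that $U_0=(1,0,\dots,0)$, and set
$$I_k(t)=\sum_{i=1}^{2w}I_{k,i}\,e^{j(i-1)\Omega t}.$$
For every $\Omega>0$, this current has mean square at most $r_k^2$ and peak at most $\sqrt{2w}\,r_k$.

Consider a shunt-free network with its full RL dynamics and grid frequency $\omega$. In the periodic response, tone $i$ sees each reactance multiplied by $1+(i-1)\Omega/\omega$. This determines the terminal voltages to command. By Parseval's identity, the average output is within $O(\Omega)$ of the chosen point of $\mathcal L$, and both current limits hold exactly on the periodic orbit. A radial network needs only the fundamental and one sideband. The instantaneous powers and voltages do oscillate.

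## IV. Case Study

A small example shows that overload can be necessary even with identical inverters on a strong grid. Four inverters with a common filter value $z_f$ share a bus with voltage $U=1+z_gJ$, where $J$ is their total current and $|z_g|=0.1$. Let $\mu=1/1.01$, and give each inverter the rating $r=\sqrt{\mu/8}$. The short-circuit ratio is about $7$.

Alternate equally between the two states
$$J=\mu(-z_g^*\pm1),\qquad U=\mu(1\pm z_g),\qquad I_k=(j^kU+J)/4 .$$
They give $\langle|U|^2\rangle=\langle|J|^2\rangle=\mu$, $\langle UJ^*\rangle=0$ and $\langle|I_k|^2\rangle=r^2$. Their average output $\mathbf y^\circ$ is therefore in $\mathcal A_{\sqrt2}$.

Now take any admissible schedule with average $\mathbf y^\circ$. By (6), the thermal slack $\tau=r^2-\langle|I_k|^2\rangle\ge0$ is the same for all $k$. Also, $\langle|U|^2\rangle=\mu-|z_f|^2\tau$, and each $\langle UI_k^*\rangle$ changes by $z_f\tau$. Averaging $|U-z_gJ|^2=1$ gives $\langle|J|^2\rangle\ge\mu$, since $\operatorname{Re}(z_g^*z_f)>0$. The right side of
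$$\sum_k\Big|I_k-\frac{j^kU+J}4\Big|^2=\sum_k|I_k|^2-\frac12\operatorname{Re}\sum_kj^kUI_k^*+\frac{|U|^2-|J|^2}4$$
then has average at most $-4\tau$. Hence $I_k=(j^kU+J)/4$ in every state.

Some state has $s=|J|\ge\sqrt\mu$, and $s<2$ if $c\le\sqrt2$. In that state $|U|\ge u=1-0.1s$, and one of the four vectors $j^kU$ is within $45^\circ$ of $J$. For that inverter,
$$16|I_k|^2\ge u^2+s^2+\sqrt2\,us>3.068,$$
because the middle expression increases on $[\sqrt\mu,2]$. Since $16r^2<1.981$, the setpoint requires $c>1.24$. It cannot be reached with a 24% overload allowance, but it can with 42%.

## V. Conclusion

We studied the average outputs of a network of inverters with separate thermal and hard current limits. A ratio of $\sqrt{2w}$ between the limits makes the LMI region exactly achievable on all networks of width $w$. No smaller ratio does, and tracking is NP-hard for every fixed rational ratio strictly between $1$ and this threshold. Future directions include adding instantaneous voltage and power limits, and finding the cycling pattern from local measurements.
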